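# DISTRIBUTIONS OF MEANS OF ACYCLIC NETWORKS OF DIRICHLET PROCESSES

Claude

*Autonomous unpublished manuscript*

Let independent Dirichlet processes be attached to the nodes of a finite acyclic network, and let $Y$ be the expected total reward collected from the root. Suppose that the root has total mass $\theta$, that the mass of every other node is at least $\theta$ or at least the capacity of some cut separating it from the root, and that a logarithmic moment condition holds. We prove that $Y$ is distributed exactly as the mean of a single Dirichlet process of total mass $\theta$. Consequently, in a decomposable model for a contingency table, the conjugate prior or posterior of sample size $\theta$ gives the expectation of every sum of clique functions the law of a Dirichlet mean of mass $\theta$. Among hierarchical log-linear models, only the decomposable ones have this property for all conjugate priors.

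*AMS 2020 subject classifications.* Primary 62G05, 62E15; secondary 62H22, 60G57, 44A15.

*Key words and phrases.* Dirichlet process, distribution of random functionals, generalized Stieltjes transform, hyper-Dirichlet law, decomposable model, minimum cut.

**0. Introduction.** Let $\chi$ be a Dirichlet process on $\mathbb R$ whose parameter $\alpha$ has total mass $\theta$ [Ferguson (1973)]. Cifarelli and Regazzini (1990) found the law of $\int x\,d\chi$ by computing and inverting its generalized Stieltjes transform of order $\theta$. We denote by $\mathscr D_\theta$ the class of laws obtained as $\alpha$ varies. This class is now well understood; see Diaconis and Kemperman (1996), Kerov (1998), Regazzini, Guglielmi and Di Nunno (2002) and Lijoi and Regazzini (2004). For a posterior distribution, $\theta$ is the prior mass plus the number of observations.

When a model involves conditional independence, its conjugate prior is usually assembled from many Dirichlet laws, one for each conditional distribution. Examples are nonhomogeneous Markov chains and the hyper-Dirichlet laws of Dawid and Lauritzen (1993). An expectation is then a polynomial of high degree in independent Dirichlet vectors, and its law is commonly simulated or approximated from moments, as in Van Allen, Singh, Greiner and Hooper (2008). We show that the class found by Cifarelli and Regazzini contains the exact answer to a large family of these problems, with no loss of total mass.

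Consider, for instance, a nonhomogeneous Markov chain with finitely many states and steps. Give its transition rows independent Dirichlet priors, such that the prior mass leaving each nonterminal state is at least the prior mass entering it. After $n$ complete paths have been observed, the posterior law of any expected additive reward belongs to $\mathscr D_{a_0+n}$, where $a_0$ is the prior mass at the initial state. This holds however many states and steps there are, and even if most states have been visited once or never.

Theorem 1 is the general statement. It covers finite acyclic networks in which paths may merge and branch, under a condition on cuts. Theorem 2 applies it to contingency tables and gives a converse, which characterizes decomposable models. The parameter of the resulting Dirichlet process is uniquely determined, but we do not obtain it in closed form. Its existence is enough to determine the shape of the law; in particular, the law is unimodal when $\theta\ge2$.

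Some operations were already known to produce Dirichlet means. James (2010) studied multiplication by suitable beta variables, and James, Lijoi and Prünster (2008) represented means of two-parameter Poisson–Dirichlet processes in this way. The closest result is due to Mergny (2026). He proved that $\mathscr D_\theta$ is closed under independent sums and under products of independent nonnegative variables, which settled a positivity question raised by Mergny and Potters (2022) and Benaych-Georges, Cuenca and Gorin (2022). These are networks with two nodes, both of mass $\theta$. Iterating his theorem does not give ours, for two reasons. Once paths merge, the quantities averaged at a node are dependent. Moreover, a node may have mass far smaller than $\theta$.

Our procedure develops a feature of Lemma 1 of Cifarelli and Regazzini (1990). There the transform is carried along a Markov process, and its order at each point is the mass still remaining. We introduce one complex variable for each node and show that the order of the transform in that variable is bounded by a minimum cut. The variables can then be averaged out one at a time. This scheme is modelled on the theory of stable polynomials [Lieb and Sokal (1981), Borcea and Brändén (2009)]. The averaging step is a half-plane form of a theorem on prestarlike functions [Ruscheweyh (1977, 1982)], whose connection with sums and products of Dirichlet means was exploited by Mergny. We give an independent probabilistic proof of that step.

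Section 1 fixes the notation and defines networks and cuts. Section 2 contains the analytic lemmas. The main theorem is proved in Section 3. Section 4 treats log-linear models, Markov chains and censored data.

**1. Preliminaries.** We write $\mathbb H=\{z:\operatorname{Im}z>0\}$, $\mathscr E$ for expectation and $(a)_n=a(a+1)\cdots(a+n-1)$. Powers and logarithms take their principal values.

Let $(W_1,\dots,W_n)$ be a Dirichlet vector with positive parameters $a_1,\dots,a_n$ of sum $a$; the case $n=1$ is allowed. If the numbers $c_j$ all lie in $\mathbb H$, or all lie in the open right half-plane, then

$$\mathscr E\Big(\sum_j W_jc_j\Big)^{-a}=\prod_j c_j^{-a_j};\tag{1.1}$$

see Carlson (1977). More generally, let $\alpha$ be a measure of mass $\theta>0$ on $\mathbb R$. The mean $Y$ of the Dirichlet process with parameter $\alpha$ converges absolutely a.s. if and only if $\int\log(1+|t|)\,\alpha(dt)<\infty$ [Feigin and Tweedie (1989)]. In that case

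$$\mathscr E(z+Y)^{-\theta}=\exp\Big\{-\int\log(z+t)\,\alpha(dt)\Big\},\qquad z\in\mathbb H.\tag{1.2}$$

This is the Cifarelli–Regazzini identity, in the generality given by Lijoi and Regazzini (2004). We write $Y\in\mathscr D_\theta$ when a random variable $Y$ has the law of such a mean.

A *Pick function* is a holomorphic function $F$ on $\mathbb H$ with $\operatorname{Im}F\ge0$. It has the Nevanlinna representation

$$F(x)=c+bx+\int\Big\{\frac t{1+t^2}-\frac1{x+t}\Big\}\beta(dt),\tag{1.3}$$

where $c\in\mathbb R$, $b\ge0$, $\beta\ge0$ and $\int(1+t^2)^{-1}\beta(dt)<\infty$. Thus $y\operatorname{Im}F(iy)$ is nondecreasing in $y>0$. If its limit is finite, then $b=0$ and the limit equals $\beta(\mathbb R)$.

We denote by $\mathscr G_a$ the class of holomorphic functions $g$ without zeros in $\mathbb H$ such that

$$\frac{g'(x)}{g(x)}=-\int\frac{\beta(dt)}{x+t}\quad\text{for some }\beta\ge0\text{ with }\beta(\mathbb R)\le a.$$

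A *network* has nodes $0,1,\dots,N$, with $0$ as its root. Each node $v$ carries a Dirichlet process $\chi_v$ on a Polish space $E_v$, with parameter $\alpha_v$ of mass $a_v>0$. These processes are independent. The node also carries measurable functions $r_v:E_v\to\mathbb R$ and $m_{vw}:E_v\to[0,\infty)$, for $w>v$. We set $m_{vw}=0$ for $w\le v$, and assume throughout:

CONDITION $(*)$. For each $v$, $\int\log(1+|r_v|+\sum_w m_{vw})\,d\alpha_v<\infty$.

The means $Y_N,\dots,Y_0$ are defined successively by

$$Y_v=\int\Big\{r_v(x)+\sum_{w>v}m_{vw}(x)Y_w\Big\}\chi_v(dx).\tag{1.4}$$

They are a.s. finite by Condition $(*)$. We call $Y_0$ the *mean of the network*. If, for each $v$, the $m_{vw}$ are indicators of disjoint sets, then an outcome $x$ at $v$ pays $r_v(x)$ and selects the next node, if any. In this case $Y_0$ is the expected total reward, given the $\chi_v$. General $m_{vw}$ also allow discounting and branching.

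A *cut* is a set $T\subset\{1,\dots,N\}$. Its *capacity* is

$$\operatorname{cap}(T)=\sum_{v\notin T}\alpha_v(E_v^T),\qquad E_v^T=\{x\in E_v:m_{vw}(x)>0\text{ for some }w\in T\}.$$

Put $\lambda_0=\infty$ and

$$\lambda_w=\min\{\operatorname{cap}(T):w\in T\},\qquad w\ge1.$$

In particular, $\lambda_w$ is at most $\operatorname{cap}(\{w\})=\sum_v\alpha_v\{m_{vw}>0\}$, which we call the *mass entering* $w$.

**2. Generalized Stieltjes transforms and their Dirichlet averages.** The first lemma shows that the order of a transform in one variable can be read at a single value of the other variables.

LEMMA 1. *Let $G(x,s)$ be holomorphic and without zeros on $\mathbb H\times\mathbb H^k$, $k\ge0$, with $\operatorname{Im}(\partial_xG/G)\ge0$. Suppose that, for each $s$, $G(\cdot,s)$ is bounded on the line $\operatorname{Im}x=1$. If there are $s_0$ and $c>0$ such that $|G(iy,s_0)|\ge cy^{-a}$ for all large $y$, then $G(\cdot,s)\in\mathscr G_a$ for every $s$.*

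PROOF. Put $F=\partial_xG/G$. The functions $y\operatorname{Im}F(iy,s)$ are nonnegative and harmonic in $s$, and they increase with $y$ to a limit $\mu(s)$. Since

$$\frac d{dy}\log|G(iy,s)|=-\operatorname{Im}F(iy,s),$$

the lower bound gives $\mu(s_0)\le a$. By Harnack's principle, $\mu$ is finite and continuous everywhere. Hence (1.3) takes the form

$$F(x,s)=c(s)-\int\frac{\beta_s(dt)}{x+t},\qquad c(s)\in\mathbb R,\quad\beta_s(\mathbb R)=\mu(s).$$

It follows that $\log|G(u+i,s)|=c(s)u+o(|u|)$ as $u\to\pm\infty$, so boundedness forces $c(s)=0$.

The functions $-iyF(iy,s)$ are holomorphic in $s$, have modulus at most $\mu(s)$ and converge to $\mu(s)$ as $y\to\infty$. By Montel's theorem, $\mu$ is holomorphic. Being real, it is constant, and therefore $\mu\le a$. □

The next criterion is essentially known; compare Kerov (1998), Ruscheweyh, Salinas and Sugawa (2009) and Mergny (2026), Lemma 3.3.

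LEMMA 2. *Let $Y$ be a real random variable and $G(z)=\mathscr E(z+Y)^{-\theta}$. Then $Y\in\mathscr D_\theta$ if and only if $G$ has no zeros in $\mathbb H$ and $G'/G$ is a Pick function. In that case the parameter $\alpha$ is unique and is carried by every closed interval which carries the law of $Y$. The class $\mathscr D_\theta$ is closed under weak convergence.*

PROOF. Necessity follows from (1.2). For the converse, note that $|G(z)|\le(\operatorname{Im}z)^{-\theta}$ and that $(iy)^\theta G(iy)\to1$ as $y\to\infty$. By Lemma 1, $G'(z)/G(z)=-\int(z+t)^{-1}\alpha(dt)$ with $\alpha(\mathbb R)\le\theta$. Integration along the imaginary axis gives

$$\frac12\int\log\frac{t^2+y^2}{t^2+1}\,\alpha(dt)=\theta\log y+\log|G(i)|+o(1).$$

The left-hand side is at most $\alpha(\mathbb R)\log y$, so $\alpha(\mathbb R)=\theta$. Subtracting $\theta\log y$ and using monotone convergence, we find $\int\log(1+t^2)\,\alpha(dt)<\infty$. The two sides of (1.2) now have the same logarithmic derivative, and their ratio tends to 1 along the imaginary axis. They are therefore equal. Finally,

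$$G(iy)=\frac{i^{-\theta}}{\Gamma(\theta)}\int_0^\infty e^{-uy}u^{\theta-1}\,\mathscr Ee^{iuY}\,du,$$

so $G$ determines the law of $Y$. Thus $Y\in\mathscr D_\theta$.

Stieltjes inversion recovers $\alpha$ from $G'/G$. It also gives the assertion on the support: if $t$ lies outside a closed interval carrying $Y$, then $G'/G$ extends analytically to a neighbourhood of $-t$ and is real on the real axis there.

Weak convergence of laws implies locally uniform convergence of their transforms. The limit transform is not identically zero, so Hurwitz's theorem shows that the criterion passes to the limit. □

We next express the squared modulus of the transform of a sum of two Dirichlet means as the expectation of a positive quantity. Let $(W_j)$ and $(\widetilde W_l)$ be independent Dirichlet vectors, with parameters $(a_j)$ and $(b_l)$ having the same sum $a$. Given $\xi_j\in\mathbb H$ and $\eta_l\in\mathbb H\cup\mathbb R$, set

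$$X=\sum W_j\xi_j,\quad V=\sum W_j|\xi_j-X|^2,\qquad \widetilde X=\sum\widetilde W_l\eta_l,\quad\widetilde V=\sum\widetilde W_l|\eta_l-\widetilde X|^2,$$

$$S=\sum_{j,l}W_j\widetilde W_l|\xi_j+\eta_l|^2=|X+\widetilde X|^2+V+\widetilde V.$$

The series

$$K(S,Q)=\sum_{n\ge0}\frac{(a)_{2n}}{n!\,(a)_n}\,Q^nS^{-a-2n}$$

converges for $0\le4Q<S^2$. It is decreasing in $S$, increasing in $Q$ and at least $S^{-a}$. Since $|X+\widetilde X|\ge\min_j\operatorname{Im}\xi_j>0$, the pair $(S,V\widetilde V)$ stays in a compact subset of the region of convergence.

LEMMA 3. *With this notation,*

$$\big|\mathscr E(X+\widetilde X)^{-a}\big|^2=\mathscr EK(S,V\widetilde V).\tag{2.1}$$

PROOF. For small complex $u,u'$, three applications of (1.1) give

$$\begin{aligned}\mathscr E(1-uX)^{-a}\,\mathscr E(1-u'\overline X)^{-a}&=\prod_j\{(1-u\xi_j)(1-u'\overline{\xi_j})\}^{-a_j}\\&=\mathscr E\{(1-uX)(1-u'\overline X)+uu'V\}^{-a}.\end{aligned}$$

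Expand the last expression in powers of $V$ and compare the coefficients of each monomial in $u,u'$. If $X'$ is an independent copy of $X$, we obtain, for every polynomial $h(x,x')$,

$$\mathscr Eh(X,\overline{X'})=\mathscr E\sum_{k\ge0}\frac{(-V)^k}{k!\,(a)_k}\,\{(\partial_x\partial_{x'})^kh\}(X,\overline X).\tag{2.2}$$

The same formula holds for $(\widetilde X,\widetilde V)$.

Let $z=i\rho$ with $\rho$ large. Apply the two formulas, in $(x,x')$ and $(y,y')$ respectively, to the Taylor series of

$$\{1+(x+y)/z\}^{-a}\{1+(x'+y')/\overline z\}^{-a}.$$

With $R=|z+X+\widetilde X|^2$, the result is

$$\big|\mathscr E(z+X+\widetilde X)^{-a}\big|^2=\mathscr E\sum_{k,l\ge0}\frac{\{(a)_{k+l}\}^2}{k!\,l!\,(a)_k(a)_l}(-V)^k(-\widetilde V)^lR^{-a-k-l}.\tag{2.3}$$

All the series involved converge absolutely and uniformly for large $\rho$, because the random variables are bounded and the coefficients grow at most exponentially.

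On the other hand, expand $K(R+V+\widetilde V,V\widetilde V)$ in powers of $V$ and $\widetilde V$. The coefficient of $(-V)^k(-\widetilde V)^lR^{-a-k-l}$ is

$$(a)_{k+l}\sum_{n=0}^{\min(k,l)}\frac1{n!\,(a)_n(k-n)!\,(l-n)!}=\frac{\{(a)_{k+l}\}^2}{k!\,l!\,(a)_k(a)_l},$$

by the Chu–Vandermonde identity. Comparison with (2.3) proves (2.1) with $\xi_j+i\rho$ in place of $\xi_j$, for large $\rho$. Both sides are real analytic in $\rho$ on a neighbourhood of $[0,\infty)$, so the equality holds at $\rho=0$. □

LEMMA 4. *Let $X=\sum W_j\xi_j$, where $\xi_j\in\mathbb H$ and $(W_j)$ is a Dirichlet vector whose parameters $a_j$ have sum $a$. If $g\in\mathscr G_a$, then*

(i) $\mathscr Eg(X)\ne0$;

(ii) $\operatorname{Im}[\mathscr E\{g(X)F(X)\}/\mathscr Eg(X)]\ge0$ *for every Pick function $F$;*

(iii) $\operatorname{Im}[\mathscr E\{W_jg'(X)\}/\mathscr Eg(X)]\ge0$ *for every $j$.*

PROOF. Suppose first that

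$$g(x)=\prod_l(x+\eta_l)^{-b_l},\qquad\eta_l\in\mathbb H,\quad b_l>0,\quad\sum b_l=a.\tag{2.4}$$

Then $\mathscr Eg(X)=\mathscr E(X+\widetilde X)^{-a}$ by (1.1). With $C=1+\max_j|\xi_j-i|$ we have $|\xi_j+\eta_l|\le C|i+\eta_l|$. Lemma 3 and (1.1) yield

$$|\mathscr Eg(X)|^2\ge\mathscr ES^{-a}\ge C^{-2a}\,\mathscr E\Big(\sum\widetilde W_l|i+\eta_l|^2\Big)^{-a}=C^{-2a}|g(i)|^2.\tag{2.5}$$

This proves (i), with a constant that does not depend on $g$.

For (ii), start with $F(x)=-1/(x+t)$, $t\in\mathbb R$. Add a point $\eta_0=t+i\tau$, $\tau\ge0$, with parameter $\varepsilon\in(0,a)$, and multiply the other $b_l$ by $1-\varepsilon/a$. Let $g_{\varepsilon,\tau}$ be the resulting product and $D(\tau)=\mathscr Eg_{\varepsilon,\tau}(X)$. At $\tau=0$,

$$\partial_\tau S=2\widetilde W_0\operatorname{Im}X\ge0,\qquad\partial_\tau\widetilde V=-2\widetilde W_0\operatorname{Im}\widetilde X\le0.$$

By Lemma 3 and the monotonicity of $K$, we have $D(0)\ne0$, and the right derivative of $|D|^2$ at $0$ is nonpositive. Since $D'(0)=i\varepsilon\,\mathscr E\{g_{\varepsilon,0}(X)F(X)\}$, that derivative equals

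$$-2\varepsilon|D(0)|^2\operatorname{Im}\big[\mathscr E\{g_{\varepsilon,0}(X)F(X)\}/D(0)\big].$$

The imaginary part is thus nonnegative, and letting $\varepsilon\to0$ proves (ii) for this $F$. The inequality is trivial for real constants. It holds for $F(x)=x$, which is the locally uniform limit of $t-t^2/(x+t)$ as $t\to\infty$. The general case follows from (1.3).

For (iii), interchange the roles of $X$ and $\widetilde X$. If $h(y)=\prod_j(y+\xi_j)^{-a_j}$, then $\mathscr Eg(X)=\mathscr Eh(\widetilde X)$. Differentiation with respect to $\xi_j$ gives

$$\mathscr E\{W_jg'(X)\}=\mathscr E\Big\{h(\widetilde X)\,\frac{-a_j}{\widetilde X+\xi_j}\Big\}.$$

Since $y\mapsto-a_j/(y+\xi_j)$ is a Pick function, (iii) follows from (ii).

Now let $g\in\mathscr G_a$, with measure $\beta$. Choose finitely supported measures $\beta_n$ of the same mass, converging weakly to $\beta$, and put

$$g_n(x)=c_n(x+in)^{\beta(\mathbb R)-a}\exp\Big\{-\int\log(x+t+i/n)\,\beta_n(dt)\Big\},$$

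where $c_n$ is chosen so that $g_n(i)=g(i)$. Each $g_n$ is a constant multiple of a function (2.4). Since $g_n'/g_n\to g'/g$ locally uniformly, $g_n\to g$ locally uniformly. The bound $|\mathscr Eg_n(X)|\ge C^{-a}|g(i)|$ from (2.5) passes to the limit, and so do (ii) and (iii). □

Parts (i) and (ii) are the half-plane form of Ruscheweyh's convex hull theorem mentioned in the Introduction. That theorem extends work of Ruscheweyh and Sheil-Small (1973).

**3. The law of the mean of a network.** We can now state the main result.

THEOREM 1. *Consider a network satisfying Condition $(*)$, and let $\theta>0$ be such that*

$$a_v\ge\min(\theta,\lambda_v),\qquad v=0,1,\dots,N.\tag{3.1}$$

*Then $Y_0\in\mathscr D_\theta$. That is, there is a unique measure $\alpha$ of mass $\theta$ on $\mathbb R$ such that $Y_0$ is distributed as the mean of the Dirichlet process with parameter $\alpha$.*

*In particular, if the mass of every node other than the root is at least the mass entering it, then $Y_0\in\mathscr D_\theta$ for every $\theta\in(0,a_0]$.*

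PROOF. Suppose first that each $\alpha_v$ has finite support. Substituting (1.4) successively for $v=0,\dots,k-1$, we write

$$Y_0=A^{(k)}+\sum_{w\ge k}Z_w^{(k)}Y_w,\qquad k=0,\dots,N+1.$$

Explicitly, $A^{(0)}=0$, $Z_0^{(0)}=1$ and $Z_w^{(0)}=0$ for $w>0$. With the abbreviation $Z_k=Z_k^{(k)}$,

$$A^{(k+1)}=A^{(k)}+Z_k\int r_k\,d\chi_k,\qquad Z_w^{(k+1)}=Z_w^{(k)}+Z_k\int m_{kw}\,d\chi_k.$$

These variables are real and bounded, and the $Z$'s are nonnegative. Those with superscript $k$ depend only on $\chi_0,\dots,\chi_{k-1}$. For arguments in $\mathbb H$, define

$$G_k(z,s_k,\dots,s_N)=\mathscr E\Big(z+A^{(k)}+\sum_{w\ge k}Z_w^{(k)}s_w\Big)^{-\theta}.$$

This function is holomorphic, is not identically zero and is bounded by $(\operatorname{Im}z)^{-\theta}$.

Call a holomorphic function on a product of copies of $\mathbb H$ *regular* if it has no zeros and each of its logarithmic partial derivatives has nonnegative imaginary part. The function $G_0=(z+s_0)^{-\theta}$ is regular. Assuming that $G_k$ is regular, we prove in two steps that $G_{k+1}$ is regular.

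*Step 1. As a function of $s_k$, $G_k$ belongs to $\mathscr G_{a_k}$.* Choose $\rho>0$ with $\theta|A^{(k)}|/\rho\le\pi/3$ a.s. Take $z=i\rho$, $s_k=iy$ and $s_w=i$ for $w>k$. After multiplication by $i^\theta$, the random variable defining $G_k$ has argument in $[-\pi/3,\pi/3]$. Hence, for a constant $C>0$,

$$|G_k(i\rho,iy,i,\dots,i)|\ge\tfrac12\,\mathscr E(C+yZ_k)^{-\theta}.\tag{3.2}$$

By Lemma 1, it suffices to bound the right-hand side below by a positive multiple of $y^{-a_k}$ for large $y$. If $a_k\ge\theta$, this follows from the boundedness of $Z_k$.

Suppose that $a_k<\theta$. Then (3.1) gives $k\ge1$ and $\lambda_k\le a_k$. Among the cuts containing $k$ and having capacity $\lambda_k$, let $T$ be maximal under inclusion. We claim that

$$\alpha_v(E_v^T)<a_v\qquad\text{for every }v\notin T.\tag{3.3}$$

If equality held for some $v\notin T$, then $a_v\le\operatorname{cap}(T)<\theta$. By (3.1), there would be a cut $T'$ containing $v$ with $\operatorname{cap}(T')\le a_v$. The node $v$ contributes $a_v$ to the capacity of $T$ and nothing to that of $T\cup T'$. Since $E_u^{T\cup T'}=E_u^T\cup E_u^{T'}$ for all $u$, we would have

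$$\operatorname{cap}(T\cup T')\le\operatorname{cap}(T)-a_v+\operatorname{cap}(T')\le\operatorname{cap}(T).$$

This contradicts the maximality of $T$ and proves (3.3).

The variables $\chi_v(E_v^T)$, $v\notin T$, are independent. By (3.3), each is either a.s. zero or has a beta law with first parameter $\alpha_v(E_v^T)$ and positive second parameter. Thus, for some $c>0$ and all large $y$, the event

$$\Omega_y=\{\chi_v(E_v^T)\le1/y\text{ for all }v\notin T\}$$

has probability at least $cy^{-\lambda_k}$. For $w\in T$,

$$Z_w=\sum_{v<w}Z_v\int m_{vw}\,d\chi_v.$$

On $\Omega_y$, the terms with $v\notin T$ are bounded by a constant times $1/y$. Induction over $w\in T$ gives the same kind of bound for the remaining terms. In particular, $yZ_k$ is bounded on $\Omega_y$, uniformly in $y$. The right-hand side of (3.2) is therefore at least a positive multiple of $y^{-\lambda_k}\ge y^{-a_k}$.

*Step 2. Averaging over $\chi_k$.* Let $e_j$ be the atoms of $\alpha_k$, and let $W_j=\chi_k(\{e_j\})$. Write $s=(s_{k+1},\dots,s_N)$. For $\varepsilon>0$, set

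$$\xi_j=i\varepsilon+r_k(e_j)+\sum_{w>k}m_{kw}(e_j)s_w\in\mathbb H,\qquad X=\sum W_j\xi_j,$$

$$G^\varepsilon(z,s)=\mathscr EG_k(z,X,s).$$

By Step 1, Lemma 4 applies to $g=G_k(z,\cdot,s)$. Part (i) shows that $G^\varepsilon\ne0$.

Since $G_k$ is regular, $F_z=(\partial_zG_k/G_k)(z,\cdot,s)$ and $F_w=(\partial_{s_w}G_k/G_k)(z,\cdot,s)$, $w>k$, are Pick functions. The chain rule gives

$$\partial_zG^\varepsilon=\mathscr E\{g(X)F_z(X)\},$$

$$\partial_{s_w}G^\varepsilon=\mathscr E\{g(X)F_w(X)\}+\sum_jm_{kw}(e_j)\,\mathscr E\{W_jg'(X)\}.$$

Parts (ii) and (iii) of Lemma 4 show that $G^\varepsilon$ is regular. By the independence of $\chi_k$ from the earlier processes,

$$G^\varepsilon(z,s)=\mathscr E\Big(z+i\varepsilon Z_k+A^{(k+1)}+\sum_{w>k}Z_w^{(k+1)}s_w\Big)^{-\theta}.$$

This converges locally uniformly to $G_{k+1}$ as $\varepsilon\to0$. By Hurwitz's theorem, $G_{k+1}$ is regular.

We conclude that $G_{N+1}(z)=\mathscr E(z+Y_0)^{-\theta}$ is regular, and Lemma 2 gives $Y_0\in\mathscr D_\theta$.

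For general $\alpha_v$, choose simple functions $r_v^{(n)}\to r_v$ and $m_{vw}^{(n)}\to m_{vw}$ pointwise, with $|r_v^{(n)}|\le|r_v|$ and $0\le m_{vw}^{(n)}\le m_{vw}$. The approximating network depends on each $\chi_v$ only through a finite partition, so it is of the kind already treated. Its capacities are no larger than the original ones, so it satisfies (3.1). Its mean converges a.s. to $Y_0$, by Condition $(*)$ and dominated convergence. Lemma 2 completes the proof. □

We add four remarks on the scope of the theorem.

$R_1$. If $G(z)=\mathscr E(z+Y_0)^{-\theta}$, then $\alpha$ is the weak limit, as $\varepsilon\downarrow0$, of the measures

$$\pi^{-1}\operatorname{Im}\{(G'/G)(-x+i\varepsilon)\}\,dx.$$

The content of the theorem is that these measures are well defined and positive. The known expressions for the distribution function of a Dirichlet mean then apply to $Y_0$, with this parameter.

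$R_2$. A network with one node gives $\mathscr D_a\subset\mathscr D_\theta$ for $\theta\le a$. This is the probabilistic form of the known inclusion between classes of prestarlike functions [see Ruscheweyh (1982)]. Two nodes of mass $\theta$ give independent sums when $m_{01}=1$, and products with one nonnegative factor when $r_0=0$. These cases contain the theorem of Mergny (2026).

$R_3$. The bound $\theta\le a_0$ cannot be improved in general. A member of $\mathscr D_\theta$ on $[0,1]$ with expectation $\mu$ has variance at most $\mu(1-\mu)/(\theta+1)$. A beta variable whose parameters have sum $a_0$ has variance $\mu(1-\mu)/(a_0+1)$. Nor can (3.1) be omitted at the other nodes, since $r_0=0$ and $m_{01}=1$ give $Y_0=Y_1$ in a network with two nodes. We do not claim that (3.1) is necessary for each individual network.

$R_4$. By Lemma 2, the conclusion extends to any limit in distribution of means of networks satisfying (3.1) with the same $\theta$. Networks with cycles are not covered by the theorem.

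The theorem has the following consequence for the shape of the law.

COROLLARY 1. *Under the hypotheses of Theorem 1, let $f_\varepsilon$ be the density of $Y_0+\varepsilon C$, where $\varepsilon>0$ and $C$ is an independent standard Cauchy variable. For every integer $k$ with $1\le k\le\theta-1$, the derivative $f_\varepsilon^{(k)}$ has exactly $k$ real zeros. If $\theta\ge2$, the law of $Y_0$ is unimodal.*

PROOF. Condition (3.1) also holds with $k+1$ in place of $\theta$. Let $\alpha$ be the corresponding parameter, of mass $k+1$. By (1.2),

$$\begin{aligned}f_\varepsilon^{(k)}(x)&=-\frac{k!}\pi\operatorname{Im}\mathscr E(Y_0-x+i\varepsilon)^{-k-1}\\&=\frac{k!}\pi\exp\Big\{-\int\log|t-x+i\varepsilon|\,\alpha(dt)\Big\}\sin\Big\{\int\arg(t-x+i\varepsilon)\,\alpha(dt)\Big\}.\end{aligned}$$

The argument of the sine increases strictly from $0$ to $(k+1)\pi$ as $x$ runs over $\mathbb R$. This proves the first assertion. For $k=1$ it shows that $f_\varepsilon$ is unimodal, and a weak limit of unimodal laws is unimodal. □

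**4. Applications to structured models.** Our principal application concerns contingency tables.

Let $I=I_1\times\cdots\times I_d$, where each $I_j$ is finite and has at least two elements. A hierarchical log-linear model is specified by a family $\Delta$ of subsets of $\{1,\dots,d\}$ which contains the singletons and is closed under taking subsets. Let $\mathscr F$ be the space of functions on $I$ of the form $\sum_{C\in\Delta}f_C(x_C)$. The model consists of the distributions

$$p_\eta(x)=e^{\eta(x)}\Big/\sum_ye^{\eta(y)},\qquad\eta\in\mathscr F.$$

It is *decomposable* if $\Delta$ is the family of complete sets of a chordal graph [Lauritzen (1996)].

Given $\theta>0$ and a strictly positive probability $q$ on $I$, let $\Pi(\theta,q)$ be the conjugate prior of Diaconis and Ylvisaker (1979). Its density with respect to Lebesgue measure on $\mathscr F$, modulo constants, is proportional to

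$$\exp\Big\{\theta\sum_xq(x)\log p_\eta(x)\Big\}.\tag{4.1}$$

The posterior after $n$ complete observations has the same form, with $\theta+n$ in place of $\theta$. For a function $f$ on $I$, put $Y_f=\sum_xf(x)p_\eta(x)$.

THEOREM 2. (i) *If the model is decomposable, then $Y_f\in\mathscr D_\theta$ under $\Pi(\theta,q)$, for every $\theta>0$, every strictly positive $q$ and every $f\in\mathscr F$.*

(ii) *If the model is not decomposable, there are a strictly positive $q$ and an $f\in\mathscr F$ such that, for all sufficiently large $\theta$, $Y_f\notin\mathscr D_\theta$ under $\Pi(\theta,q)$.*

PROOF. (i) Number the variables so that the set $\operatorname{pa}(j)$ of earlier neighbours of $j$ is complete, and put $\operatorname{fa}(j)=\operatorname{pa}(j)\cup\{j\}$. The distributions in the model factor as $\prod_jp_j(x_j\mid x_{\operatorname{pa}(j)})$. Under (4.1), the rows $p_j(\cdot\mid u)$ are independent Dirichlet vectors with parameters

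$$\theta\,q(x_j=l,\ x_{\operatorname{pa}(j)}=u),\qquad l\in I_j.\tag{4.2}$$

This is the hyper-Dirichlet law; see Dawid and Lauritzen (1993) and Massam, Liu and Dobra (2009).

To verify (4.2), fix a reference level $0$ for each variable. Modulo constants, $\eta$ is uniquely a sum $\sum_j\eta_j(x_{\operatorname{fa}(j)})$, with $\eta_j=0$ when $x_j=0$. Let $\vartheta_j=\log\{p_j(x_j\mid x_{\operatorname{pa}(j)})/p_j(0\mid x_{\operatorname{pa}(j)})\}$. The term $\log p_j(0\mid x_{\operatorname{pa}(j)})$ is determined by $\vartheta_j$ and contributes only to the $\eta_k$ with $k<j$. Thus $\vartheta\mapsto\eta$ is a triangular bijection with Jacobian 1. In the coordinates $\vartheta$, (4.1) is the product of the stated Dirichlet densities.

For $j>1$, let $j'=\max\operatorname{pa}(j)$, or $j'=1$ if $\operatorname{pa}(j)$ is empty. Then $\operatorname{pa}(j)\subset\operatorname{fa}(j')$. Write $f=\sum_jf_j(x_{\operatorname{fa}(j)})$.

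Construct a network whose nodes are the pairs $(j,u)$, where $u$ is a value of $x_{\operatorname{pa}(j)}$, listed in increasing order of $j$. Attach the row $p_j(\cdot\mid u)$ to $(j,u)$. The outcome $l$ at that node has reward $f_j(l,u)$. It has coefficient 1 for each node $(k,u')$ such that $k'=j$ and $u'$ is the restriction of $(l,u)$ to $\operatorname{pa}(k)$. All its other coefficients are zero.

By induction on $j$, the variable $Z_{(j,u)}$ in the proof of Theorem 1 equals $p_\eta(x_{\operatorname{pa}(j)}=u)$. The mean of the network is therefore

$$\sum_{j,u}Z_{(j,u)}\sum_lp_j(l\mid u)f_j(l,u)=Y_f.$$

By (4.2), the root has mass $\theta$. The mass of any other node $(j,u)$ and the mass entering it both equal $\theta q(x_{\operatorname{pa}(j)}=u)$. Theorem 1 applies.

(ii) We first find a set $J\subset I$, identified with a cube $\{-1,1\}^k$, $k\ge3$, having two properties:

(a) Some nonnegative function in $\mathscr F$ vanishes exactly on $J$.

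(b) The restrictions to $J$ of the functions in $\mathscr F$ form the span of all monomials $\prod_{j\in B}\sigma_j$ other than $\sigma_1\cdots\sigma_k$.

Consider the graph whose edges are the two-element members of $\Delta$. If some complete set is not in $\Delta$, take a minimal one. It has $k\ge3$ elements, and all its proper subsets belong to $\Delta$. Restrict each of its variables to two levels, labelled $\pm1$, and fix all the other variables. This defines $J$.

Otherwise, the graph has a chordless cycle $\gamma_1,\dots,\gamma_h$, with $h\ge4$. Restrict its variables to two levels, fix all the others and require

$$x_{\gamma_1}=\sigma_1,\qquad x_{\gamma_2}=\sigma_2,\qquad x_{\gamma_3}=\cdots=x_{\gamma_h}=\sigma_3.$$

Here $k=3$. Property (b) holds because a complete set contains at most two vertices of the cycle, while each pair of the $\sigma$'s occurs on an edge.

In both cases, a sum of indicators of excluded levels and of excluded disagreements along edges gives (a).

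Let $J_+$ and $J_-$ be the halves of $J$ on which $\sigma_1\cdots\sigma_k$ equals $1$ and $-1$. By (b), some $f\in\mathscr F$ has restriction

$$f|_J=\tfrac12(2\sigma_1+\sigma_2)(1+\sigma_1\cdots\sigma_k).$$

It vanishes on $J_-$ and takes the values $-3,-1,1,3$ equally often on $J_+$. Put $M=\max_I|f|$. For a probability $q$ on $I$, a positive function $\phi$ and $z>M$, define

$$\Lambda(q,\phi)=\inf_{\eta\in\mathscr F}\Big\{\log\sum\phi e^\eta-\sum q\eta\Big\},\qquad L(q,z)=\Lambda(q,z+f)-\Lambda(q,1).$$

These quantities are finite. For strictly positive $q$, under $\Pi(\theta,q)$,

$$\mathscr E(z+Y_f)^{-\theta}=\frac{\int\{\sum(z+f)e^\eta\}^{-\theta}e^{\theta\sum q\eta}\,d\eta}{\int\{\sum e^\eta\}^{-\theta}e^{\theta\sum q\eta}\,d\eta}.$$

The function minimized in $\Lambda$ is then continuous and grows at least linearly on $\mathscr F$ modulo constants. Laplace's principle gives

$$-\theta^{-1}\log\mathscr E(z+Y_f)^{-\theta}\longrightarrow L(q,z),\qquad\theta\to\infty.$$

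Suppose that (ii) fails for this $f$. Then, for each strictly positive $q$, we have $Y_f\in\mathscr D_\theta$ along some sequence $\theta\to\infty$. By Lemma 2, the corresponding parameters are carried by $[-M,M]$. Dividing them by $\theta$, using (1.2) and passing to a subsequence, we obtain a probability $\nu$ on $[-M,M]$ such that

$$L(q,z)=\int\log(z+t)\,\nu(dt),\qquad z>M.\tag{4.3}$$

Let $q_0$ be uniform on $J$. As an infimum of affine functions, $\Lambda(\cdot,\phi)$ is concave and upper semicontinuous. It is consequently continuous along the segment joining $q_0$ to the uniform law on $I$. A further passage to a subsequence shows that (4.3) also holds for $q_0$, with some $\nu$.

We can compute $L(q_0,z)$. By (a), the sum over $I$ in $\Lambda(q_0,\phi)$ can be replaced by the sum over $J$. By (b), $\eta|_J$ ranges over the functions having equal averages on $J_+$ and $J_-$. Apply the arithmetic–geometric mean inequality on each half; equality can be attained on both at once. This gives

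$$\Lambda(q_0,\phi)=\log\{2^{k-1}(\phi_++\phi_-)\},$$

where $\phi_\pm$ is the geometric mean of $\phi$ on $J_\pm$. Hence

$$L(q_0,z)=\log\frac{z+\omega(z)}2,\qquad\omega(z)=\prod_{t\in\{-3,-1,1,3\}}(z+t)^{1/4}.$$

Since $\omega$ maps $\mathbb H$ into $\mathbb H$, (4.3) continues analytically to $\mathbb H$ and yields

$$\int\arg(z+t)\,\nu(dt)=\arg\{z+\omega(z)\}.$$

The left-hand side decreases along every horizontal line in $\mathbb H$. The right-hand side tends to $0$ as $z\to1$, but it tends to $\arg(2+15^{1/4}e^{i\pi/4})>0$ as $z\to2$. This contradiction proves (ii). □

The restriction $f\in\mathscr F$ in part (i) cannot simply be removed. Take the independence model for a $2\times2$ table, with $q$ uniform. Let $f$ equal 1 and 3 in the two diagonal cells and 0 elsewhere. The preceding calculation applies with $\omega(z)=(z+1)^{1/2}(z+3)^{1/2}$. The argument of $z+\omega(z)$ is smaller at $-2$ than at $-1$, so $Y_f\notin\mathscr D_\theta$ for large $\theta$.

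The second application is the one announced in the Introduction. Consider a nonhomogeneous Markov chain with a fixed initial state and finitely many states and steps. Take as nodes the pairs formed by a nonterminal time and a state. At each node, give the joint law of the next state and the reward an independent Dirichlet process prior satisfying Condition $(*)$.

Suppose that the prior mass of each node other than the root is at least the mass entering it. This is the case, for example, if the state space is the same at all positive times and all transitions have the same prior mass. Each complete observed path adds one unit to the mass of the root. At every other node that it visits, it adds one unit both to the mass of the node and to the mass entering it. By Theorem 1, the posterior law of the expected total reward, given $n$ paths, belongs to $\mathscr D_{a_0+n}$. By Corollary 1, it is unimodal whenever $a_0+n\ge2$, whatever the rewards and the data may be.

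Finally, we return to the functional with which Cifarelli and Regazzini (1990) began their calculation,

$$U(0,T)=\int_0^T\chi((t,\infty))\,dt.$$

Let $\chi$ be a lifetime distribution with a Dirichlet prior of parameter $\alpha$ on $(0,\infty)$, and suppose that the data are subject to noninformative right censoring. The posterior of $\chi$ is in general no longer a Dirichlet process [Susarla and Van Ryzin (1976)].

Let $c_1<\cdots<c_N$ be the censoring times smaller than $T$, and put $c_0=0$. For each $v$, take the conditional law $\chi(\cdot\mid(c_v,\infty))$ and collapse $(c_{v+1},\infty)$ to a point; when $v=N$, collapse $[T,\infty)$ instead. A posteriori, these laws are independent Dirichlet processes with total masses

$$a_v=\alpha((c_v,\infty))+\#\{\text{recorded times greater than }c_v\}.$$

They form a network with mean $U(0,T)$, and $a_0\ge\cdots\ge a_N$. If $a_N>0$, Theorem 1 shows that the posterior law of $U(0,T)$ belongs to $\mathscr D_{a_N}$. In particular, that law is unimodal as soon as two recorded times exceed $c_N$.

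## REFERENCES

BENAYCH-GEORGES, F., CUENCA, C. and GORIN, V. (2022). Matrix addition and the Dunkl transform at high temperature. *Comm. Math. Phys.* **394** 735–795.

BORCEA, J. and BRÄNDÉN, P. (2009). The Lee–Yang and Pólya–Schur programs. I. Linear operators preserving stability. *Invent. Math.* **177** 541–569.

CARLSON, B. C. (1977). *Special Functions of Applied Mathematics.* Academic Press, New York.

CIFARELLI, D. M. and REGAZZINI, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18** 429–442. [Correction (1994) **22** 1633–1634.]

DAWID, A. P. and LAURITZEN, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21** 1272–1317.

DIACONIS, P. and KEMPERMAN, J. (1996). Some new tools for Dirichlet priors. In *Bayesian Statistics 5* 97–106. Oxford Univ. Press.

DIACONIS, P. and YLVISAKER, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* **7** 269–281.

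FEIGIN, P. D. and TWEEDIE, R. L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.* **105** 579–585.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

JAMES, L. F. (2010). Dirichlet mean identities and laws of a class of subordinators. *Bernoulli* **16** 361–388.

JAMES, L. F., LIJOI, A. and PRÜNSTER, I. (2008). Distributions of linear functionals of two parameter Poisson–Dirichlet random measures. *Ann. Appl. Probab.* **18** 521–551.

KEROV, S. (1998). Interlacing measures. *Amer. Math. Soc. Transl. Ser. 2* **181** 35–83.

LAURITZEN, S. L. (1996). *Graphical Models.* Oxford Univ. Press.

LIEB, E. H. and SOKAL, A. D. (1981). A general Lee–Yang theorem for one-component and multicomponent ferromagnets. *Comm. Math. Phys.* **80** 153–179.

LIJOI, A. and REGAZZINI, E. (2004). Means of a Dirichlet process and multiple hypergeometric functions. *Ann. Probab.* **32** 1469–1495.

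MASSAM, H., LIU, J. and DOBRA, A. (2009). A conjugate prior for discrete hierarchical log-linear models. *Ann. Statist.* **37** 3431–3467.

MERGNY, P. (2026). Stability of the Markov–Krein transform under classical convolutions. Preprint, arXiv:2610.18436.

MERGNY, P. and POTTERS, M. (2022). Rank one HCIZ at high temperature: interpolating between classical and free convolutions. *SciPost Phys.* **12** 022.

REGAZZINI, E., GUGLIELMI, A. and DI NUNNO, G. (2002). Theory and numerical analysis for exact distributions of functionals of a Dirichlet process. *Ann. Statist.* **30** 1376–1411.

RUSCHEWEYH, S. (1977). Linear operators between classes of prestarlike functions. *Comment. Math. Helv.* **52** 497–509.

RUSCHEWEYH, S. (1982). *Convolutions in Geometric Function Theory.* Presses de l'Université de Montréal.

RUSCHEWEYH, S., SALINAS, L. and SUGAWA, T. (2009). Completely monotone sequences and universally prestarlike functions. *Israel J. Math.* **171** 285–304.

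RUSCHEWEYH, S. and SHEIL-SMALL, T. (1973). Hadamard products of schlicht functions and the Pólya–Schoenberg conjecture. *Comment. Math. Helv.* **48** 119–135.

SUSARLA, V. and VAN RYZIN, J. (1976). Nonparametric Bayesian estimation of survival curves from incomplete observations. *J. Amer. Statist. Assoc.* **71** 897–902.

VAN ALLEN, T., SINGH, A., GREINER, R. and HOOPER, P. (2008). Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference. *Artificial Intelligence* **172** 483–513.
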